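# Active Regression under an Unknown Convex Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner for linear regression sees $m$ unlabeled instances in $\mathbb R^d$, may ask for $n$ labels, and would like to spend them where the noise is small. Efficient methods for doing this in high dimension have relied on a parametric model of the noise. We show that a shape constraint is enough.

Let the instances be Gaussian, and let the noise variance be any unknown convex function that satisfies a doubling condition. We give a polynomial-time learner that, once $n\ge d\,\mathrm{polylog}(m)$, comes within a factor $\mathrm{polylog}(m)$ of the best learner that knows the variance function and has the same $n$ and $m$. This holds for each variance function and each quadratic loss, and it includes passive learning. We also show that a nearly logarithmic factor is unavoidable, and that without the doubling condition no finite factor is possible.

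## 1. Introduction

In pool-based active regression, the learner receives a large unlabeled sample, chooses a few instances to have labeled, and estimates a regression vector $\beta^*$. If some instances are less noisy than others, a learner that knows which ones can gain a great deal. The question is how much it has to be told about the noise in order to realize this gain.

Without any structure, Sabato and Munos (2014) learn where the noise lies by partitioning the instance space, which is prohibitively expensive in high dimension. Classical estimators that adapt to an unknown variance function (Carroll, 1982; Robinson, 1987) use local smoothing, and their guarantees are asymptotic with $d$ fixed. With constant noise and Gaussian instances, there is little to gain (Chaudhuri et al., 2015).

Chaudhuri, Jain and Natarajan (2017) opened the ground between these cases with the variance $\langle f,x\rangle^2$. For Gaussian instances and $\|f\|=1$, they obtained squared error $\tilde O(1/n+d^2/m^2)$ when $f$ is known, and $O(1/n+d^2/n^2)$ when it is not. They asked for other realistic noise models and for an account of when active learning helps under them. Baby et al. (2023) later attained the second rate passively, up to logarithms. Weltz et al. (2023) treat quadratic variances on a finite set of repeatable measurements, with an overhead of order $d^2$ times the squared ratio of the extreme variances. All these methods estimate the parameters of the noise model. Variances that are unrelated to the instance pose a different problem (Compton and Schramm, 2026).

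We replace the parametric model by an infinite-dimensional class of convex functions. It contains every squared norm, and its members cannot be learned uniformly from polynomially many labels. Our results are as follows.

1. When the noise is known, the optimal error is determined, up to polylogarithmic factors, by one matrix built from the sublevel sets of the variance (Theorems 1 and 2).
2. One polynomial-time learner attains this error without knowing the noise or the loss, from a number of labels nearly linear in $d$ (Theorem 2). No lower bound on the variance is needed.
3. The polylogarithmic factor cannot be made constant, and convexity alone is not enough (Theorem 3).

Table 1 lists some special cases. The first row shows that the known-$f$ rate of Chaudhuri et al. (2017) holds with $f$ unknown. At $m=n$ it gives the rate of Baby et al. (2023).

| Variance $v(x)$ | Passive ($m=n$) | Active |
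|---|---|---|
| $\langle f,x\rangle^2$ | $\frac1n+\frac{d^2}{n^2}$ | $\frac1n+\frac{d^2}{m^2}$ |
| $(\langle f,x\rangle-1)^2$ | $\frac{d^2}{n^2}$ | $\frac{d^2}{m^2}$ |
| $\langle f,x\rangle^4$ | $\frac d{n^2}+\frac{d^4}{n^4}$ | $\frac d{m^2}+\frac{d^4}{m^4}$ |
| $x_1^2+\dots+x_r^2$, fixed $r\ge2$ | $\frac dn$ | $\frac1n+\frac dn\left(\frac nm\right)^{2/r}$ |

*Table 1. Optimal values of $\|\hat\beta-\beta^*\|^2$ up to polylogarithmic factors, for $\|f\|=1$ and large $d$, obtained by evaluating (2). The same learner attains every entry without being told the form of $v$.*

## 2. Problem Setup and Preliminaries

The pool consists of $m$ independent draws from $\gamma=\mathcal N(0,I_d)$. The learner adaptively selects at most $n\le m$ of them. Each selected instance is labeled once, with independent noise:
$$y=\langle\beta^*,x\rangle+\eta,\qquad \eta\sim\mathcal N(0,v(x)).$$

For $K\ge1$, let $\mathcal V_K$ be the class of convex functions $v:\mathbb R^d\to[0,\infty)$, not identically zero, that satisfy the doubling condition
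$$v(2x-z)\le K\,\big(v(x)+v(z)\big)\qquad\text{for all }x,z. \tag{1}$$
It says that doubling the length of a segment increases the largest variance on it by a bounded factor.

**Remark 1.** The class is closed under sums, maxima and invertible affine changes of variable. It contains the positive constants, and $\|Bx-b\|^p$ for every norm and every $p\ge1$, with $K=3^p$. In particular it covers random coefficient models of any rank. It also contains $\max_i c_i\langle u_i,x\rangle^2$. If the $u_i$ are $e^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in modulus, this function takes arbitrary values $c_i\in[1,\sqrt d]$ at the points $u_i$.

For $H\succeq0$, write $\|b\|_H^2=b^THb$. Our benchmark $\mathrm{OPT}_H=\mathrm{OPT}_H(v,n,m)$ is the infimum of all $\epsilon$ for which some learner that **knows $v$ and $H$** achieves $\|\hat\beta-\beta^*\|_H^2\le\epsilon$ with probability at least $1/2$, for every $\beta^*$.

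**Remark 2.** Both the class and the family of losses are invariant under invertible linear maps. The results therefore hold for instances drawn from $\mathcal N(0,\Sigma)$ with any known $\Sigma\succ0$.

**Notation.** We write $g$ for a standard Gaussian vector and put $\kappa=\log_2(2K)$. Matrix norms are operator norms unless marked otherwise. Constants $C,c>0$ depend only on $K$ and may change from line to line. Given a confidence level $\delta\in(0,1)$, let
$$\ell=\lceil C_0\log(2m/\delta)\rceil,$$
where $C_0=C_0(K)$ is chosen last and sufficiently large. Thus $\ell$ exceeds every other constant. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(m\ell)^Ce^{-\ell}$. Any $(m\ell)^C$ such events hold together with probability at least $1-\delta$.

## 3. The Benchmark: Noise Model is Known

For $j\ge1$, let $t_j$ be the $2^{-j}$-quantile of $v(g)$, and define the *quiet set* $Q_j=\{v\le t_j\}$. By convexity, the law of $v(g)$ can have an atom only at $\min v$. If $t_j=\min v$, we intersect $Q_j$ with a halfspace $\{x_1\le b_j\}$ so that its measure is $2^{-j}$. This gives nested convex sets $\mathbb R^d=Q_0\supset Q_1\supset\cdots$ with $\gamma(Q_j)=2^{-j}$. Each $t_j$ is positive, because (1) forces the zero set of $v$ to be empty or a proper affine subspace.

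Let $\bar x_j$, $\Sigma_j$ and $S_j=\Sigma_j+\bar x_j\bar x_j^T$ be the mean, covariance and second moment of $\gamma$ conditioned on $Q_j$. A learner can label about $n_j=\min\{n,m2^{-j}\}$ points of $Q_j$. Define
$$\mathcal I_J=\sum_{j=1}^{J}\frac{n_j}{t_j}S_j,\qquad \mathcal I=\mathcal I_{J_0},\qquad J_0=\lfloor\log_2(m/d)\rfloor. \tag{2}$$

**Theorem 1 (Known Noise).** *If $v\in\mathcal V_K$ and $2d\le n\le m$, then for every $H\succeq0$,*
$$\mathrm{OPT}_H\ge\ell^{-C}\,\mathrm{tr}(H\mathcal I^{-1}).$$

The sum in (2) stops when about $d$ pool points remain. The proof shows that even exact labels for the quietest $d/\mathrm{polylog}(m)$ points add little in any fixed direction. It uses the following properties of the quiet sets.

**Lemma 1.** *Let $v\in\mathcal V_K$.*

*(a) $S_{j-1}\preceq CS_j$, and $S_i\preceq C(1+i-j)^2S_j$ for $i\ge j\ge0$.*

*(b) $\mathcal I_{J+1}\preceq C\,\mathcal I_J$ for $J\ge1$.*

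*(c) $\Sigma_j\preceq I$, and every $\Lambda\succ0$ satisfies*
$$\|\bar x_j\|^2+\log\det\Lambda\le 2j\log2+\mathrm{tr}\big((\Lambda-I)\Sigma_j\big). \tag{3}$$

*(d) At most $3j$ eigenvalues of $S_j$ are $\le1/4$.*

## 4. Unknown Noise: Algorithms and Guarantees

The learner never estimates $v$ or the sets $Q_j$. For each $j$, it looks for a Gaussian distribution that can stand in for $Q_j$. This distribution should be nearly as quiet as $Q_j$, nearly as well spread, and nearly as cheap to draw from the pool.

### 4.1. What Two Moments Reveal

For $v\in\mathcal V_K$, define
$$F=\mathbb Ev(g),\qquad a=\mathbb E[v(g)g],\qquad M=\mathbb E[v(g)(gg^T-I)].$$
The function $v$ is locally Lipschitz and grows polynomially (Lemma 6). Gaussian integration by parts therefore gives $a=\mathbb E\nabla v(g)$ and $M=\mathbb E[\nabla v(g)g^T]$.

The matrix $M$ is familiar from principal Hessian directions (Li, 1992), and Chaudhuri et al. (2017) use $M+FI$ to estimate $f$. Here we use it to constrain quiet points that are too rare to be observed. The starting point is an elementary relative of the results linking small-ball probabilities to finite-rank approximation (Li and Linde, 1999).

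**Lemma 2.** *Let $Z$ be a closed symmetric convex set with gauge $\|\cdot\|_Z$, and suppose $\gamma(Z)\ge e^{-\ell}$. There is a subspace $U$ of codimension at most $\ell$ whose orthogonal projector satisfies $\mathbb E\|\Pi_Ug\|_Z^2\le C\ell$.*

**Lemma 3.** *Let $v\in\mathcal V_K$ and $s\ge1$. Let $Q$ be a convex set on which $v\le s^{-\kappa}F$, and let $y,z\in Q$.*

*(a) $\|M(y-z)\|\le CF/s$ and $\|My\|\le CF$.*

*(b) If $s\ge\ell$, $\gamma(Q-Q)\ge e^{-\ell}$ and $\|M\|\le F/(4\ell)$, then $\langle a,y\rangle\le-F/2$.*

So either $M$ has a large eigenvalue and the quiet set is thin along its eigenvector, or $-a$ points toward the quiet set.

These moments are cheap to estimate. Call a distribution $\nu=\mathcal N(\mu,\Omega^{-1})$ a *probe*, and put
$$S_\nu=\Omega^{-1}+\mu\mu^T,\qquad g(x)=\Omega^{1/2}(x-\mu).$$
Let $F_\nu,a_\nu,M_\nu$ be the three moments of $g\mapsto v(\mu+\Omega^{-1/2}g)$, a function that again lies in $\mathcal V_K$. A *batch* is a set of $N$ independent labeled draws from $\nu$. Fit ordinary least squares on one batch, and let $r$ denote its residuals on a second batch. Let $\hat F,\hat a,\hat M$ be the averages of $r^2$, $r^2g$ and $r^2(gg^T-I)$ over the second batch.

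**Lemma 4.** *If $d\ell^C\le N\le m$, the following hold w.h.p.*

*(a) A batch satisfies $\sum xx^T\succeq\frac N2S_\nu$ and $\max v(x)\le\ell^\kappa F_\nu$.*

*(b) The estimates $\hat F,\hat a,\hat M$ are within $\ell^{-4}F_\nu$ of $F_\nu,a_\nu,M_\nu$ in norm.*

### 4.2. Searching for Quiet Instances

Algorithm 1 moves and narrows a Gaussian, in the spirit of the ellipsoid method and of covariance matrix adaptation (Hansen and Ostermeier, 2001). Step 4 keeps the probe affordable, given the pool. To draw from a probe $\nu$ at level $j$, we scan unused pool points and accept each with probability
$$\min\Big\{1,\ \frac{1}{5\ell2^j}\frac{d\nu}{d\gamma}(x)\Big\}. \tag{4}$$
Only accepted points are labeled.

---
**Algorithm 1** Search

**Input:** level $j$, batch size $N$.

Start from $\mu=0$ and $\Lambda=I$. Repeat $\ell^6$ times:

1. Put $\Omega=\Lambda+2\ell\mu\mu^T$ and $\nu=\mathcal N(\mu,\Omega^{-1})$. Compute $\hat F,\hat a,\hat M$ from two fresh batches. Record $(\nu,\hat F)$.
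2. (*Shrink.*) If $\|\hat M\|\ge\hat F/(5\ell)$, take a unit eigenvector $u$ of $\hat M$ whose eigenvalue has the largest modulus. Let $w$ be the positive multiple of $\Omega^{1/2}u$ with $w^T\Lambda^{-1}w=1$. Replace $\Lambda$ by $\Lambda+ww^T$.
3. (*Move.*) Otherwise, project $\mu$ onto the halfspace $\{x:\langle\hat a,g(x)\rangle\le-\hat F/3\}$.
4. Project $\mu$ onto the ball $\{x:\|x\|^2+\log\det\Lambda\le2j\log2+1\}$.

Projections use the norm $\|\cdot\|_\Lambda$. Stop early if a target set is empty.

**Output:** all recorded pairs.

---

**Lemma 5.** *Let $1\le j\le\ell/20$, and let $N$ be as in Lemma 4.*

*(a) For every probe $\nu$ of Algorithm 1, rule (4) accepts with probability at least $1/(6\ell2^j)$. The law of an accepted point is within total variation $e^{-\ell}$ of $\nu$.*

*(b) W.h.p., some recorded probe satisfies $F_\nu\le\ell^{2\kappa}t_j$ and $S_j\preceq\ell^7S_\nu$.*

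### 4.3. Active Regression

The learner need not identify the good probes, because there are few enough probes to use them all. Below, $C_1=C_1(K)$ is a sufficiently large constant.

---
**Algorithm 2** Active Regression with Convex Noise

**Input:** pool of size $m$, label budget $n$, parameters $K$ and $\delta$.

1. For each $j\ge1$ with $m2^{-j}\ge d\ell^{C_1}$, run Algorithm 1 with batch size $N_j=\lfloor n_j/\ell^{10}\rfloor$.
2. For each pair $(\nu,\hat F)$ recorded at level $j$, draw one more batch of size $N_j$ from $\nu$. Give its points the weight $1/\hat F$.

Abort if the pool runs out.

**Output:** the weighted least squares estimate $\hat\beta$ on the points of Step 2.

---

**Theorem 2 (Unknown Convex Noise).** *Let $2d\ell^{C_1}\le n\le m$. Algorithm 2 runs in polynomial time and uses at most $n$ labels. For every $v\in\mathcal V_K$, every $\beta^*$ and every $H\succeq0$, with probability at least $1-\delta$,*
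$$\|\hat\beta-\beta^*\|_H^2\ \le\ \ell^{C}\,\mathrm{tr}(H\mathcal I^{-1})\ \le\ \ell^{2C}\,\mathrm{OPT}_H .$$

**Remark 3.** The comparison is made for each $v$ separately. The competitor may also tailor its queries to $H$, for instance to a single coefficient, while Algorithm 2 does not use $H$.

**Remark 4.** When $m=n$, the algorithm can be run on an ordinary labeled sample. It is then a passive estimator that matches known-variance weighted least squares up to polylogarithmic factors.

## 5. Limits of Adaptation

**Theorem 3.** *Fix an integer $k\ge2$. Let $d$ be sufficiently large, $n=d^k$ and $H=I$. Consider any learner that is not told $v$.*

*(a) Let $m=d^{2d}$. There are a squared norm $v\in\mathcal V_5$ and a vector $\beta^*$ such that, with probability greater than $1/2$,*
$$\|\hat\beta-\beta^*\|^2\ge c_k\,\frac{\log m}{(\log\log m)^2}\,\mathrm{OPT}_I,$$
*where $c_k>0$ depends only on $k$.*

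*(b) Let $m=d^{k+2}$ and $A<\infty$. There are a convex function $v\ge1$ with $\mathrm{OPT}_I<\infty$ and a vector $\beta^*$ such that, with probability greater than $1/2$, $\|\hat\beta-\beta^*\|^2\ge A\cdot\mathrm{OPT}_I$.*

For large $k$, both statements lie in the range of $n$ and $m$ covered by Theorem 2. Part (a) uses hidden spikes, as in oracle lower bounds for convex bodies (Brieden et al., 2001). Part (b) uses a random polytope in the style of Nazarov (2003).

## 6. Conclusions and Future Work

For Gaussian instances, knowing that the variance is convex and doubling is as good as knowing it exactly, up to polylogarithmic factors. The matrix (2) determines when active learning helps under such noise, in which directions, and how the gain depends on the pool.

The exponents in Theorem 2 are large, and we have not optimized them. For squared norms, Theorem 3 shows only that the exponent in the error ratio is at least one. The Gaussian assumption on the instances also remains. It is used to draw probes from the pool and to integrate by parts, and an extension to log-concave distributions is open.

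## References

D. Baby, A. Das, D. Nagaraj and P. Netrapalli. Near optimal heteroscedastic regression with symbiotic learning. *COLT*, 2023.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48, 2001.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

R. J. Carroll. Adapting for heteroscedasticity in linear models. *Ann. Statist.* 10, 1982.

K. Chaudhuri, P. Jain and N. Natarajan. Active heteroscedastic regression. *ICML*, 2017.

K. Chaudhuri, S. Kakade, P. Netrapalli and S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. *NIPS*, 2015.

S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

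M. Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.* 14, 2009.

N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evol. Comput.* 9, 2001.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *J. Amer. Statist. Assoc.* 87, 1992.

W. V. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27, 1999.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

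P. M. Robinson. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 1987.

S. Sabato and R. Munos. Active regression by stratification. *NIPS*, 2014.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

J. Weltz, T. Fiez, A. Volfovsky, E. Laber, B. Mason, H. Nassif and L. Jain. Experimental designs for heteroskedastic variance. *NeurIPS*, 2023.

## A. Technical Lemmas

We use the following standard facts.

**(F1) Gaussian concentration.** If $\gamma(A)\ge1/2$, the $s$-neighborhood of $A$ has measure at least $1-e^{-s^2/2}$. An $L$-Lipschitz function of $g$ has variance at most $L^2$, and it falls $Ls$ below its mean with probability at most $e^{-s^2/2}$. Except with probability $2e^{-s^2/2}$, the singular values of a $k\times d$ standard Gaussian matrix are at most $\sqrt d+\sqrt k+s$ and, if $k\le d$, at least $\sqrt d-\sqrt k-s$.

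**(F2) Anderson's inequality.** If $Z$ is symmetric and convex, then $\gamma(Z+x)\le\gamma(Z)$ for all $x$. Also, $\mathcal N(0,P)$ gives $Z$ mass at least $\gamma(Z)$ whenever $P\preceq I$.

**(F3) Log-concave variables.** Marginals of log-concave functions are log-concave. A log-concave real variable $Y$ with $\mathbb EY^2=1$ satisfies $\mathbb P(|Y|>s)\le Ce^{-cs}$ and $\mathbb P(|Y|\le s)\le Cs$ (Lovász and Vempala, 2007; Carbery and Wright, 2001).

**(F4) Dilation** (Fradelizi, 2009). For convex $Q$ and $s\ge0$,
$$1-\gamma\big(Q+s(Q-Q)\big)\le(1-\gamma(Q))^{1+s}.$$

**(F5) Gaussian quadratic forms.** Let $\xi\sim\mathcal N(0,\Gamma)$ and $\theta=\mathrm{tr}(H\Gamma)>0$. Then $\|\xi\|_H^2\le5\ell\theta$ with probability at least $1-e^{-\ell}$ (Laurent and Massart, 2000). For every $b$, Anderson's and Markov's inequalities give
$$\mathbb P\big(\|\xi-b\|_H^2\le\theta/100\big)\le e^{1/2}\,\mathbb Ee^{-50\|\xi\|_H^2/\theta}\le\sqrt{e/101}<0.17 .$$

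**Lemma 6.** *Let $v\in\mathcal V_K$ and $F=\mathbb Ev(g)$.*

*(a) For $s\ge1$, $\ v(x+s(y-z))\le(4s)^\kappa\max\{v(x),v(y),v(z)\}$.*

*(b) $\mathbb Ev(g)^4\le CF^4$, and $v(g)\le\ell^\kappa F$ with probability at least $1-e^{-\ell}$.*

*Proof.* (a) Call the maximum $B$. Since $x+y-z=2\cdot\frac{x+y}2-z$, convexity and (1) give $v(x+y-z)\le2KB$. Since $x+2w=2(x+w)-x$, induction gives $v(x+2^i(y-z))\le(2K)^{i+1}B$. Take $i=\lceil\log_2s\rceil$ and use convexity.

(b) The set $A=\{x:v(x)\le8F,\ v(-x)\le8F\}$ is symmetric and convex, and $\gamma(A)\ge3/4$. It contains the unit ball, since otherwise it would lie in a slab of half-width one, whose measure is below $0.69$. By (F1), $\gamma((1+s)A)\ge1-e^{-s^2/2}$. Jensen's inequality gives $v(0)\le F$. So by (a), $v\le8F(4+4s)^\kappa$ on $(1+s)A$. Both claims follow. ∎

## B. Proofs

### B.1. Proof of Lemma 1

(a) Under $\gamma$ conditioned on a quiet set, every linear functional is log-concave. Normalize one, $Y$, to have second moment one on $Q_{j-1}$. By (F3), $|Y|\le c$ on at most a quarter of $Q_{j-1}$. Hence $|Y|>c$ on at least half of $Q_j$, which proves the first claim.

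Now normalize $Y$ on $Q_j$ instead. Its conditional tail on $Q_i$ is at most $\min\{1,C2^{i-j}e^{-cs}\}$. Integrating proves the second claim.

(b) By (F4), the set $Q_{J+1}+2(Q_{J+1}-Q_{J+1})$ has measure at least $1-(1-2^{-J-1})^3\ge2^{-J}$. By Lemma 6(a), $v\le8^\kappa t_{J+1}$ on this set. Hence $t_J\le8^\kappa t_{J+1}$. Together with $n_{J+1}\le n_J$ and $S_{J+1}\preceq CS_J$, this bounds the new term of (2) by $C$ times the previous one.

(c) The bound $\Sigma_j\preceq I$ is the Brascamp–Lieb inequality for a Gaussian restricted to a convex set. For (3), the relative entropy of the conditioned measure with respect to $\mathcal N(\bar x_j,\Lambda^{-1})$ is nonnegative, and it equals
$$j\log2-\tfrac12\Big(\log\det\Lambda+\|\bar x_j\|^2-\mathrm{tr}\big((\Lambda-I)\Sigma_j\big)\Big).$$

(d) Suppose $\Sigma_j$ has $k$ eigenvalues that are at most $1/4$. Apply (3) with $\Lambda$ equal to $4$ on their eigenspace and to $1$ on its complement. This gives $k(\log4-3/4)\le2j\log2$, so $k\le3j$. Finally, $S_j\succeq\Sigma_j$. ∎

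### B.2. Proof of Theorem 1

Assume $H\ne0$. Let $J=J_0+1+\lceil7\log_2\ell\rceil$. Then $J\le\ell/20$ and $d/(4\ell^7)\le m2^{-J}\le d/\ell^7$. Put $V=\mathcal I_J^{-1}$ and $W=\sum_{j\le J}n_j/t_j$. Since $S_0=I$, Lemma 1(a) gives
$$WS_J\preceq\ell^3\mathcal I_J,\qquad \mathcal I_J\preceq\ell^3WI. \tag{5}$$

For a set $T$ of pool points, let $X_T$ be the matrix with these rows. Let $X$ be the matrix of all pool points in $Q_J$. With probability at least $0.9$, the pool has the following four properties.

1. For each $1\le j\le J$, at most $\ell^2m2^{-j}$ points lie in $Q_{j-1}$. At most $d/\ell^2$ points lie in $Q_J$. This follows from Markov's inequality.
2. Every $T$ has $\|X_T\|\le\sqrt d+2\sqrt{\ell|T|}$. If $1\le|T|\le d/\ell^2$, then also $X_TX_T^T\succeq\frac d4I$. This follows from (F1) with $s^2=2\ell|T|$ and a union bound over $T$.
3. For each $j<J$, each pool point $x\in Q_j$ and each $u$ in a fixed eigenbasis of $S_j$, we have $\langle u,x\rangle^2\le C\ell^2u^TS_ju$. This follows from (F3).
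4. $\mathrm{tr}(HVX^TXV)\le\frac{d}{8\ell^3W}\mathrm{tr}(HV)$. This follows from Markov's inequality, because (5) gives $\mathbb EX^TX=m2^{-J}S_J\preceq\frac d{\ell^4W}\mathcal I_J$.

Fix such a pool.

*Points outside $Q_J$.* Let $T$ be the set of queried points in $Q_{j-1}\setminus Q_j$. Let $\Pi$ project onto the eigenvectors of $S_{j-1}$ with eigenvalue at most $1/4$. By Lemma 1(d), $\Pi$ has rank at most $\ell$. Properties 2 and 3 give
$$\|X_TS_{j-1}^{-1/2}\|\le\|X_TS_{j-1}^{-1/2}\Pi\|_{\mathrm F}+2\|X_T\|\le\sqrt{\ell^4(d+|T|)}.$$
Here $|T|\le\ell^2n_j$ by property 1, and $d\le4\ell^7n_j$. Lemma 1(a) then yields $X_T^TX_T\preceq\ell^{12}n_jS_j$. Since $v\ge t_j$ on $T$, every choice of queries satisfies
$$\sum_{\text{queried }x\notin Q_J}\frac{xx^T}{v(x)}\preceq\ell^{12}\mathcal I_J. \tag{6}$$

*Points inside $Q_J$.* Give $\beta^*$ a centered Gaussian prior with precision $\ell^{12}\mathcal I_J$, and reveal $X\beta^*$ to the learner. Labels in $Q_J$ then carry no further information. Adaptive selection does not change the form of the likelihood. So by (6), the posterior is a Gaussian with some precision $P\preceq2\ell^{12}\mathcal I_J$, conditioned on $X\beta^*$.

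The posterior variance of $\langle u,\beta^*\rangle$ is $\min_b\|u-X^Tb\|_{P^{-1}}^2$, which is monotone in $P^{-1}$. Hence the posterior covariance $\Gamma$ satisfies
$$2\ell^{12}\,\Gamma\succeq V-VX^T(XVX^T)^{-1}XV,$$
where the last term is absent if $X$ has no rows. By (5) and properties 1 and 2, $XVX^T\succeq\frac d{4\ell^3W}I$. Property 4 now gives
$$\mathrm{tr}(H\Gamma)\ge\frac{\mathrm{tr}(HV)}{4\ell^{12}}.$$

By (F5), any learner has error at most $\mathrm{tr}(HV)/(400\ell^{12})$ with probability at most $0.1+0.17<1/2$, averaged over the prior. Finally, $J-J_0\le C\log\ell$, so Lemma 1(b) gives $V\succeq\ell^{-C}\mathcal I^{-1}$. ∎

### B.3. Proof of Lemma 2

Write $\gamma_U$ for the standard Gaussian measure on $U$, and start with $U=\mathbb R^d$. Suppose $Z\cap U$ does not contain the ball of radius $1/3$ in $U$. By separation and symmetry, it then lies in a slab $|\langle u,x\rangle|\le1/3$ for some unit vector $u\in U$. This slab has measure less than $1/e$.

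Put $U'=U\cap u^\perp$. The function $s\mapsto\gamma_{U'}(Z-su)$ is even and log-concave, so it is largest at zero. Therefore $\gamma_{U'}(Z)\ge e\,\gamma_U(Z)$. Replace $U$ by $U'$ and repeat. Measures are at most one, so this happens at most $\ell$ times.

On the final subspace, $\|\cdot\|_Z$ is $3$-Lipschitz, and it is at most one with probability at least $e^{-\ell}$. By (F1), its mean is at most $1+3\sqrt{2\ell}$ and its variance is at most $9$. ∎

### B.4. Proof of Lemma 3

Let $y'=z+s(y-z)$. Lemma 6(a) gives $v(y')\le4^\kappa F$. A second application gives $v(x+y'-z)\le C(v(x)+F)$ for every $x$. Wherever $v$ is differentiable, convexity gives $s\langle\nabla v(x),y-z\rangle\le v(x+y'-z)$. Exchanging $y$ and $z$, we obtain
$$|\langle\nabla v(x),y-z\rangle|\le C\,(v(x)+F)/s. \tag{7}$$

(a) The matrix $M$ is symmetric. So for a unit vector $u$, (7) and Lemma 6(b) give
$$u^TM(y-z)=\mathbb E\big[\langle u,g\rangle\langle\nabla v(g),y-z\rangle\big]\le CF/s.$$
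For the second bound, apply this with $s=1$ to the set $\{v\le F\}$, which contains both $y$ and $0$.

(b) Let $Z$ be the closure of $Q-Q$. By (7), $|\langle\nabla v(x),w\rangle|\le C(v(x)+F)\|w\|_Z/s$ for every $w$. Take $U$ from Lemma 2. By Cauchy–Schwarz,
$$\mathrm{tr}M=\mathrm{tr}(M\Pi_{U^\perp})+\mathbb E\langle\nabla v(g),\Pi_Ug\rangle\le\ell\|M\|+\frac{CF\sqrt\ell}s\le\frac F3 .$$
Averaging the tangent planes of $v$ gives
$$\frac F\ell\ge v(y)\ge\mathbb E\big[v(g)+\langle\nabla v(g),y-g\rangle\big]=F+\langle a,y\rangle-\mathrm{tr}M .$$
Hence $\langle a,y\rangle\le-F/2$. ∎

### B.5. Proof of Lemma 4

Write $F=F_\nu$.

(a) The vector $S_\nu^{-1/2}x$ is Gaussian with second moment $I$, so it is sub-Gaussian with an absolute constant. Its empirical second moment is within $C\sqrt{(d+\ell)/N}$ of $I$, except with probability $2e^{-\ell}$ (Vershynin, 2012, Theorem 5.39). The bound on $v$ is Lemma 6(b) with a union bound.

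(b) Condition on instances of the first batch that satisfy (a). The error of the least squares fit $\tilde\beta$ is a centered Gaussian with covariance at most $2\ell^\kappa F(NS_\nu)^{-1}$. By (F5), the function $h(x)=\langle\beta^*-\tilde\beta,x\rangle$ w.h.p. satisfies
$$\mathbb E_\nu h^2\le10\ell^{\kappa+1}Fd/N\le\ell^{-5}F.$$
Condition on this as well. On the second batch, $\mathbb E[r^2\mid x]=v(x)+h(x)^2$. Since $h(x)$ is Gaussian, Cauchy–Schwarz bounds the bias of each estimate by $C\ell^{-5}F$.

Set a summand to zero unless $r^2\le\ell^{\kappa+2}F$ and $\|g\|^2\le5d\ell$. Each summand is affected with probability at most $Ce^{-\ell}$, so w.h.p. none is. Since $\mathbb Er^8\le CF^4$, Hölder's inequality shows that the means change by at most $CFde^{-\ell/2}\le\ell^{-5}F$.

The truncated summands have norm at most $d\ell^CF$. Their matrix variance is at most $d\ell^CF^2$, because $\mathbb E(gg^T-I)^2=(d+1)I$ and $\mathbb E\|g\|^2=d$. By the matrix Bernstein inequality (Tropp, 2012), their averages deviate w.h.p. by at most $\ell^CF(\sqrt{d/N}+d/N)$. This is below $\ell^{-5}F$ when $N/d$ exceeds a sufficiently large power of $\ell$. ∎

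### B.6. Proof of Lemma 5

At the start of every round, $\Lambda\succeq I$ and $\|\mu\|^2+\log\det\Lambda\le2j\log2+1\le\ell/4$. Consequently
$$\Lambda\preceq\Omega\preceq\ell^2\Lambda,\qquad\det\Omega\le\ell^2\det\Lambda,\qquad\mu^T\Omega^{-1}\mu\le\frac1{2\ell}. \tag{8}$$
Each shrink doubles $\det\Lambda$, so a run contains at most $2j+2\le\ell$ shrinks.

(a) Since $\Omega\succeq I$,
$$\frac{d\nu}{d\gamma}(x)\le\sqrt{\det\Omega}\,\exp\Big(\tfrac12\|\mu\|^2+\langle\mu,x-\mu\rangle\Big)\le\ell\,2^j\exp\Big(\tfrac12+\langle\mu,x-\mu\rangle\Big).$$
By (8), $\langle\mu,x-\mu\rangle\le1$ except with $\nu$-probability $e^{-\ell}$. In that case the ratio is below $5\ell2^j$, so the minimum in (4) is its second argument. Both claims follow. By coupling, we may from now on treat accepted points as exact draws from $\nu$.

(b) Assume that Lemma 4(b) holds in every round. Write $\bar x=\bar x_j$ and $\Sigma=\Sigma_j$. Call a round *loud* if $F_\nu>\ell^{2\kappa}t_j$.

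We prove the following by induction. After any initial sequence of loud rounds, consisting of $k$ shrinks and $k'$ moves, the algorithm has not stopped early, and
$$\mathrm{tr}\big((\Lambda-I)\Sigma\big)\le\frac k\ell,\qquad\|\bar x-\mu\|_\Lambda^2\le\ell+C\ell^2k-\frac{ck'}{\ell^2}. \tag{9}$$
At the start, this follows from (3) with $\Lambda=I$. Since $k\le\ell$ and $\Sigma\preceq I$, (9) implies
$$\Sigma\preceq2\Lambda^{-1},\qquad\|\bar x-\mu\|_\Lambda^2\le\ell^4. \tag{10}$$

Suppose the next round is loud, and drop the subscript $\nu$. Put $Q=g(Q_j)$ and $\bar g=g(\bar x)\in Q$. Let $Y=g(x)$, where $x$ is drawn from $\gamma$ conditioned on $Q_j$. By (8) and (10), $\|\bar g\|\le\ell^3$ and $\mathrm{Cov}(Y)\preceq2\ell^2I$. Because the round is loud, Lemma 3 applies to $Q$ with $s=\ell^2$, in the coordinates of the probe.

*Shrink.* Here $\hat Mu=\lambda u$ with $|\lambda|\ge F/(6\ell)$. So $u=Mu/\lambda+\zeta$ with $\|\zeta\|\le6\ell^{-3}$. Lemma 3(a) gives
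$$|\langle u,Y-\bar g\rangle|\le C/\ell+|\langle \zeta,Y-\bar g\rangle|,\qquad|\langle u,\bar g\rangle|\le C\ell+6.$$
The first bound shows that $\mathrm{Var}\langle u,Y\rangle\le C/\ell^2\le1/\ell$.

Since $\Lambda^{-1}\succeq\Omega^{-1}$, we have $w=\theta\,\Omega^{1/2}u$ with $\theta\le1$. Hence $w^T\Sigma w\le1/\ell$ and $\langle w,\bar x-\mu\rangle^2\le C\ell^2$. These are the amounts by which the two left sides of (9) increase.

*Move.* Here $\|M\|\le F/(4\ell)$. Since $\Omega^{-1}\preceq I$ and $Q_j\subset\bar x+(Q_j-Q_j)$, (F2) gives
$$\gamma(Q-Q)\ge\gamma(Q_j-Q_j)\ge\gamma(Q_j)\ge e^{-\ell}.$$
Lemma 3(b) now yields
$$\langle\hat a,\bar g\rangle\le-F/2+\ell^{-4}F\cdot\ell^3\le-\hat F/3.$$
So the halfspace in Step 3 contains $\bar x$. Lemma 6(b) gives $\|\hat a\|\le CF$. Every point $x$ of the halfspace therefore has $\|g(x)\|\ge c$, and so $\|x-\mu\|_\Lambda\ge c/\ell$. By the Pythagorean inequality for projections, Step 3 decreases $\|\bar x-\mu\|_\Lambda^2$ by at least $c/\ell^2$.

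*Step 4.* In both cases the updated $\Lambda$ satisfies $\mathrm{tr}((\Lambda-I)\Sigma)\le1$. By (3), the ball contains $\bar x$. It is therefore nonempty, and projecting onto it does not increase $\|\bar x-\mu\|_\Lambda$. This completes the induction.

By (9), an initial sequence of loud rounds has length at most $C\ell^5<\ell^6$. So some round is not loud. At the first such round, (8) and (10) give
$$S_j\preceq\Sigma+2(\bar x-\mu)(\bar x-\mu)^T+2\mu\mu^T\preceq(2+2\ell^4)\Lambda^{-1}+2\mu\mu^T\preceq\ell^7S_\nu .\qquad∎$$

### B.7. Proof of Theorem 2

Let $J$ be the largest level used. Then $1\le J\le\ell/20$ and $J_0-J\le1+C_1\log_2\ell$. For $j\le J$ we have $n_j\ge d\ell^{C_1}$, so Lemmas 4 and 5 apply when $C_1$ is large.

*Resources.* There are at most $3\ell^7$ batches, each with at most $n/\ell^{10}$ labels. By Lemma 5(a), w.h.p. each accepted point at level $j$ uses at most $6\ell^22^j$ pool points. Since $N_j2^j\le m/\ell^{10}$, at most $18m/\ell\le m$ pool points are used in total. The computations are linear algebra and, for the projection onto a ball, one-dimensional root finding.

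*Error.* Let $\omega_i$ be the weights in Step 2, and put $G=\sum_i\omega_ix_ix_i^T$. Keep only the probe supplied by Lemma 5(b) at each level. Lemmas 4 and 1(b) give
$$G\succeq\sum_{j\le J}\frac{N_j}{4\ell^{7+2\kappa}}\,\frac{S_j}{t_j}\succeq\ell^{-C}\mathcal I_J\succeq\ell^{-C'}\mathcal I .$$
Lemma 4 also gives $\omega_iv(x_i)\le2\ell^\kappa$ for every point of every probe.

The instances and weights of Step 2 do not depend on that step's labels. Conditionally on them, $\hat\beta-\beta^*$ is a centered Gaussian with covariance
$$G^{-1}\Big(\sum_i\omega_i^2v(x_i)x_ix_i^T\Big)G^{-1}\preceq2\ell^\kappa G^{-1}\preceq\ell^C\mathcal I^{-1}.$$
The first inequality of the theorem follows from (F5), and the second from Theorem 1. ∎

### B.8. Proof of Theorem 3

(a) Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis, and put $R^2=d/(2(k+2)\log d)$. Let $\sigma$ be the norm whose unit ball is the convex hull of the Euclidean unit ball and the points $\pm Ru_i$. Take $v=\sigma^2$. It lies in $\mathcal V_5$, because $(2a+b)^2\le5(a^2+b^2)$.

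*Known noise.* By a covering argument, a random direction is within $1/(2\sqrt d)$ of $u_i$ with probability at least $(5\sqrt d)^{-d}$. So with probability $1-o(1)$, the pool contains $n/d$ points with such a direction for every $i$.

Label these points, and divide each point and its label by $\|x\|$. The resulting noise has standard deviation at most $1/R+1/(2\sqrt d)\le2/R$. The points form $n/d$ bases, each with least singular value at least $1/2$. Least squares thus has expected squared error at most $16d^2/(nR^2)$. By Markov's inequality, $\mathrm{OPT}_I\le48d^2/(nR^2)$.

*Unknown noise.* If $|\langle x,u_i\rangle|\le\|x\|/R$ for all $i$, then $x/\|x\|$ lies in the dual unit ball, and so $\sigma(x)=\|x\|$. For a fixed $x$, this condition fails with probability at most $2de^{-d/(2R^2)}=2d^{-k-1}$.

Run the learner with variance $\|x\|^2$ and $\beta^*\sim\mathcal N(0,I)$. Its queries are independent of the basis. So with probability at least $1-2/d$, this run coincides with the run on $v$.

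Under variance $\|x\|^2$, the posterior precision has trace at most $d+n$. The posterior covariance therefore has trace at least $d^2/(2n)$. By (F5), the error on $v$ exceeds $d^2/(200n)$ with probability at least $0.83-2/d$. Averaging gives a fixed basis and a fixed $\beta^*$ with this property. The ratio to $\mathrm{OPT}_I$ is at least $cR^2\ge c_k\log m/(\log\log m)^2$.

(b) Put $\tau=\log d$, and define $\lambda$ by $\lambda\,\mathbb P(g_1>\tau)=k\log d$. Let $\mathcal W$ be a Poisson process with intensity $\lambda\gamma$. For a large $D$, take
$$v(x)=1+D\sum_{w\in\mathcal W}\big(\langle w,x\rangle-\tau\sqrt d\big)_+ .$$
Say that $w$ is *active* at $x$ if its term is positive.

With probability $1-o(1)$, the pool satisfies $|\langle x_i,x_j\rangle/d-\mathbf 1_{i=j}|\le d^{-1/3}$ for all $i,j$. Fix such a pool. The number of $w$ active at $x_i$ is Poisson with mean $(k+o(1))\log d$. The expected number active at two given pool points is at most
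$$\lambda\,\mathbb P\big(\langle g,x_i+x_j\rangle>2\tau\sqrt d\big)=e^{-(1/2-o(1))\tau^2},$$
which is smaller than any inverse power of $d$.

Delete every $w$ that is active at two or more pool points. With probability $1-o(1)$ this changes nothing. After the deletion, the values $v(x_i)$ are independent, and each equals one with probability $d^{-k+o(1)}$. Two statements therefore hold with probability $1-o(1)$, uniformly in $D$ and $\beta^*$:

- The pool contains at least $d$ points with $v=1$.
- The learner queries fewer than $d$ such points, since the expected number is $d^{o(1)}$.

A learner that knows $v$ can interpolate $d$ of these points, and its error does not depend on $D$. So there is a finite $E_0$, independent of $D$, such that $\mathrm{OPT}_I\le E_0$ with probability at least $0.9$ over $\mathcal W$.

Now let $\beta^*\sim\mathcal N(0,\rho I)$. As $D\to\infty$, the sum of $\|x\|^2/v(x)$ over all pool points with $v>1$ tends to zero in probability. Take $D$ large. With probability $1-o(1)$, the posterior then has variance at least $\rho/2$ in a direction orthogonal to all queried points with $v=1$. This holds even if $\mathcal W$ is revealed after the queries.

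By (F5), the error exceeds $\rho/200$ with probability at least $0.8$. With probability at least $0.7$, this happens together with $\mathrm{OPT}_I\le E_0$. Choose $\rho\ge200AE_0$, and fix $\mathcal W$ and $\beta^*$ by averaging. ∎
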